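\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\ma}[1]{\mathsf{#1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A short and elementary proof of universal compressed sensing\\ by spread spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the spread spectrum recovery theorem of Puy, Vandergheynst, Gribonval and Wiaux. The original proof invokes a restricted isometry theorem for bounded orthonormal systems, which we replace by a counting argument. Firstly, we show that the random measurement indices meet every large set in certain small families. This forces the sorted transform coefficients of any null vector to decay like $j^{-1/2}$, and exact recovery follows by summing the harmonic series. Secondly, we deduce the spread spectrum theorem in its whole range of parameters and for all sparse signals at once. Finally, we show that the same families of sets give stability to noise and compressibility. The only result used without proof is Hoeffding's inequality.
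\end{abstract}

\section{Introduction}
\label{sec:intro}

This section sets up the sparse recovery problem and the spread spectrum model of \cite{puy}. It then explains the idea of the proof and how the paper is arranged.

\subsection{Compressed sensing setting}

Throughout, $N \geq 2$ and $1 \leq s \leq N$ are integers, logarithms are natural, and
\[
L = \log(4N).
\]
A vector is $s$-sparse if at most $s$ of its entries are non-zero. Let $\ma A \in \Cbb^{N \times N}$ be unitary. Its \emph{coherence} is $\mu = \max_{i,j} \abs{\ma A_{ij}}$, so that
\begin{equation}
\label{eq:basic}
\norm{\ma A \bm v}_2 = \norm{\bm v}_2
\quad \text{and} \quad
\norm{\ma A \bm v}_\infty \leq \mu \norm{\bm v}_1
\quad \text{for all } \bm v \in \Cbb^N.
\end{equation}
Let $\Omega = (l_1, \ldots, l_m)$ consist of independent indices, each uniform on $\{1, \ldots, N\}$, and let $\ma A_\Omega \in \Cbb^{m \times N}$ collect the corresponding rows of $\ma A$, with repetitions. We say that $\ma A_\Omega$ \emph{recovers} $\bm\alpha \in \Cbb^N$ if $\bm\alpha$ is the unique solution of
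\begin{equation}
\label{eq:BP}
\min_{\bm z \in \Cbb^N} \norm{\bm z}_1
\quad \text{subject to} \quad
\ma A_\Omega \bm z = \ma A_\Omega \bm\alpha .
\end{equation}

\subsection{Spread spectrum and modulus-coherence}

Let $\ma\Phi = (\phi_{ki})$ and $\ma\Psi = (\psi_{kj})$ be unitary $N \times N$ matrices, whose columns form the sensing basis and the sparsity basis. In the spread spectrum technique, the signal $\ma\Psi\bm\alpha$ is multiplied entrywise by a random sequence $\bm c$ before it is measured. The $c_k$ are independent of one another and of $\Omega$, and are uniform either on $\{-1, 1\}$ (Rademacher) or on the unit circle (Steinhaus). The unitary matrix being sampled is then
\[
\ma A^{\rm c} = \ma\Phi^* \ma C \ma\Psi, \qquad \ma C = {\rm diag}(\bm c).
\]
Puy, Vandergheynst, Gribonval and Wiaux introduced the \emph{modulus-coherence}
\[
\beta = \beta(\ma\Phi, \ma\Psi) = \max_{1 \leq i, j \leq N} \Big( \sum_{k=1}^N \abs{\phi_{ki}}^2 \abs{\psi_{kj}}^2 \Big)^{1/2}.
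\]
Their main result \cite[Theorem 3]{puy} says that, for $0 < \rho < \log^3(N)$ and $m \geq C_\rho N \beta^2 s \log^5(N)$, the matrix $\ma A^{\rm c}_\Omega$ recovers a given $s$-sparse vector with probability $1 - {\cal O}(N^{-\rho})$. Their constant $C_\rho$ is proportional to $3 + \rho$. They bound the coherence of $\ma A^{\rm c}$ and then quote \cite[Theorem 4.4]{rauhut}. Nearly all of the difficulty lies in that quoted theorem.

\subsection{Main contributions and organization}

We prove the spread spectrum theorem from Hoeffding's inequality alone. The starting point is that exact recovery concerns only the null space of $\ma A_\Omega$, so there is no need to estimate $\norm{\ma A_\Omega \bm v}_2$. If $\ma A_\Omega \bm v = \bm 0$, then $\Omega$ misses the set where $\ma A \bm v$ is large. Up to a change of threshold there are few such sets, and $\Omega$ misses a given set of $j$ indices with probability at most ${\rm e}^{-mj/N}$. A union bound therefore limits the $j$th largest entry of $\ma A \bm v$, for each $j$ separately. No restricted isometry, chaining, symmetrization, matrix concentration or dual certificate is involved.

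Section \ref{sec:main} contains the complete proof of the main result, Theorem \ref{th:main}, and closes with a comparison with earlier work. Section \ref{sec:noise}, which is not needed for that proof, treats noise and compressible signals. Section \ref{sec:conclusion} concludes.

\section{Spread spectrum recovery by counting level sets}
\label{sec:main}

We begin with a recovery condition for a fixed unitary matrix in terms of its coherence. We next bound the coherence after modulation, and the two facts together give the main theorem and its universality corollary.

Hoeffding's inequality \cite[Theorem 2]{hoeffding} states that if $X_1, \ldots, X_n$ are independent real random variables with $\abs{X_k} \leq b_k$ and $\sum_k b_k^2 \leq b^2$, then $\Prob(\abs{\sum_k (X_k - \Ebb X_k)} \geq u) \leq 2 {\rm e}^{-u^2/(2b^2)}$ for all $u > 0$. For complex $X_k$ obeying the same bounds, we apply it to the real and imaginary parts at level $u/\sqrt 2$ and obtain
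\begin{equation}
\label{eq:hoeffding}
\Prob\Big( \Big| \sum_{k=1}^n (X_k - \Ebb X_k) \Big| \geq u \Big) \leq 4 \exp\Big( -\frac{u^2}{4b^2} \Big).
\end{equation}

\subsection{Recovery from random rows of a unitary matrix}

The first lemma says that the vectors $\ma A \bm v$ with $\norm{\bm v}_1 \leq 1$ have few approximate level sets. Its proof is Maurey's empirical method \cite{pisier}.

\begin{lemma}
\label{lm:sets}
Let $\ma A$ be unitary with coherence $\mu$, and let $t > 0$. There is a family ${\cal F}_t$ of at most $\exp(9\mu^2 L^2/t^2)$ subsets of $\{1, \ldots, N\}$ such that, whenever $\norm{\bm v}_1 \leq 1$ and $\bm f = \ma A \bm v$, some $T \in {\cal F}_t$ satisfies
\begin{equation}
\label{eq:sandwich}
\{ l : \abs{f_l} \geq 3t \} \subseteq T \subseteq \{ l : \abs{f_l} > t \}.
\end{equation}
\end{lemma}

\begin{proof}
If $t > \mu$, then ${\cal F}_t = \{\emptyset\}$ works by (\ref{eq:basic}). Otherwise $\mu^2 L/t^2 \geq 1$, so there is an integer $n$ with $8\mu^2 L/t^2 < n \leq 9\mu^2 L/t^2$. Let $V$ consist of the $4N$ vectors obtained by multiplying a column of $\ma A$ by one of the numbers $\pm 1 \pm {\rm i}$. Let ${\cal F}_t$ consist of the sets $\{ l : \abs{g_l} > 2t \}$, where $\bm g$ is an average of $n$ elements of $V$, with repetitions allowed. There are at most $(4N)^n \leq \exp(9\mu^2 L^2/t^2)$ such sets.

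The square with vertices $\pm 1 \pm {\rm i}$ contains the unit disc, so $\bm f$ lies in the convex hull of $V$. In other words, $\bm f$ is the expectation of a random element of $V$. Let $\bm g$ be the average of $n$ independent copies of this element. Their entries have modulus at most $\sqrt 2 \mu$, so (\ref{eq:hoeffding}) applies in each coordinate with $b^2 = 2\mu^2/n$ and gives
\[
\Prob( \norm{\bm f - \bm g}_\infty \geq t ) \leq 4N \exp\Big( -\frac{n t^2}{8\mu^2} \Big) < 1 .
\]
Hence some average $\bm g$ has $\norm{\bm f - \bm g}_\infty < t$, and $T = \{ l : \abs{g_l} > 2t \}$ satisfies (\ref{eq:sandwich}).
\end{proof}

The next theorem takes the place of the result quoted in \cite{puy}.

\begin{theorem}
\label{th:unitary}
Let $\ma A$ be a fixed unitary matrix with coherence $\mu$, and let $\epsilon \in (0, 1)$. If
\begin{equation}
\label{eq:m}
m \geq N \mu^2 s \, \big( 648 L^3 + 8 \log(N/\epsilon) \big),
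\end{equation}
then, with probability at least $1 - \epsilon$, the matrix $\ma A_\Omega$ recovers every $s$-sparse vector.
\end{theorem}

\begin{proof}
Put $J = 1/(8 s \mu^2)$ and $t_j = (72 s L j)^{-1/2}$. Fix an integer $j$ with $J < j \leq N$. A given set of at least $j$ indices is missed by $\Omega$ with probability at most $(1 - j/N)^m \leq {\rm e}^{-mj/N}$. By (\ref{eq:m}), the probability that $\Omega$ misses some $T \in {\cal F}_{t_j}$ with $\abs T \geq j$ is therefore at most
\[
\exp\big( 648 \mu^2 s L^3 j - mj/N \big) \leq \exp\big( -(j/J) \log(N/\epsilon) \big) \leq \epsilon/N .
\]
So, with probability at least $1 - \epsilon$, the sample $\Omega$ meets all these sets for all such $j$. Assume that it does.

Let $\ma A_\Omega \bm v = \bm 0$ with $\norm{\bm v}_1 = 1$. Then $\bm f = \ma A \bm v$ vanishes on $\Omega$. Let $r_1 \geq \cdots \geq r_N$ be the moduli of its entries. For $j \leq J$ we use $r_j \leq \mu$. For $j > J$ we have $r_j < 3t_j$: otherwise the set $T \in {\cal F}_{t_j}$ in (\ref{eq:sandwich}) would have at least $j$ elements by the first inclusion, and would miss $\Omega$ by the second. Consequently,
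\begin{equation}
\label{eq:kernel}
\norm{\bm v}_2^2 = \sum_{j=1}^N r_j^2
\leq J\mu^2 + \sum_{j=1}^N \frac{1}{8 s L j}
\leq \frac{1}{8s} + \frac{1 + \log N}{8 s L}
< \frac{1}{4s}.
\end{equation}

Now let $\bm\alpha$ be supported on a set $S$ with $\abs S \leq s$, and let $\bm v$ be any non-zero null vector of $\ma A_\Omega$. By (\ref{eq:kernel}) and homogeneity, the restriction of $\bm v$ to $S$ satisfies $\norm{\bm v_S}_1 \leq \sqrt s \norm{\bm v}_2 < \norm{\bm v}_1/2$. Hence
\[
\norm{\bm\alpha + \bm v}_1 \geq \norm{\bm\alpha}_1 - \norm{\bm v_S}_1 + \norm{\bm v_{S^c}}_1 > \norm{\bm\alpha}_1 ,
\]
and $\bm\alpha$ is the unique solution of (\ref{eq:BP}).
\end{proof}

\subsection{Coherence after pre-modulation}

The modulation enters only through the following bound. Up to constants, it is \cite[Lemma 1]{puy}, and we prove it in the same way.

\begin{lemma}
\label{lm:coherence}
Let $\epsilon \in (0, 1)$. With probability at least $1 - \epsilon$, the coherence $\mu$ of $\ma A^{\rm c}$ satisfies
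\[
\mu^2 \leq 4\beta^2 \log(4N^2/\epsilon).
\]
\end{lemma}

\begin{proof}
The entry $\ma A^{\rm c}_{ij} = \sum_k c_k \overline{\phi_{ki}} \psi_{kj}$ is a sum of independent centered variables to which (\ref{eq:hoeffding}) applies with $b = \beta$. Its squared modulus thus exceeds $4\beta^2 \log(4N^2/\epsilon)$ with probability at most $\epsilon/N^2$, and there are $N^2$ entries.
\end{proof}

\subsection{The spread spectrum recovery theorem}

We now obtain \cite[Theorem 3]{puy}, with a single event of success that serves all sparse vectors.

\begin{theorem}
\label{th:main}
Let $\ma\Phi, \ma\Psi \in \Cbb^{N \times N}$ be unitary, with $N \geq 2$, and let $\bm c$ be a Rademacher or Steinhaus sequence. Let $0 < \rho < \log^3(N)$ and $C_\rho = 144000\,(3 + \rho)$. If
\begin{equation}
\label{eq:main}
m \geq C_\rho \, N \beta^2(\ma\Phi, \ma\Psi) \, s \log^5(N),
\end{equation}
then, with probability at least $1 - 2N^{-\rho}$, the matrix $\ma A^{\rm c}_\Omega$ recovers every $s$-sparse vector $\bm\alpha \in \Cbb^N$.
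\end{theorem}

\begin{proof}
Take $\epsilon = N^{-\rho}$. By Lemma \ref{lm:coherence}, with probability at least $1 - \epsilon$ the sequence $\bm c$ is such that
\[
\mu^2 \leq 4(4 + \rho) \beta^2 \log(N) \leq \tfrac{16}{3}(3 + \rho) \beta^2 \log(N).
\]
Moreover, $L \leq 3\log(N)$, $\log(N) \geq 2/3$ and $\rho < \log^3(N)$ give
\[
648 L^3 + 8\log(N/\epsilon) \leq 17496 \log^3(N) + 8 \log(N) + 8 \log^4(N) \leq 27000 \log^4(N).
\]
For each such $\bm c$, condition (\ref{eq:main}) therefore implies (\ref{eq:m}). As $\Omega$ is independent of $\bm c$, Theorem \ref{th:unitary} bounds the conditional probability of failure by $\epsilon$. The total probability of failure is at most $2\epsilon$.
\end{proof}

The last display is wasteful when $\rho$ is fixed, since its left-hand side is then ${\cal O}(\log^3(N))$. In that case the same proof gives (\ref{eq:main}) with $\log^4(N)$ in place of $\log^5(N)$, for a constant depending only on $\rho$.

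\subsection{Universal sensing bases}

Following \cite{puy}, call $\ma\Phi$ \emph{universal} if $\abs{\phi_{ki}} = N^{-1/2}$ for all $k$ and $i$, as for the Fourier and Hadamard bases. The columns of $\ma\Psi$ are unit vectors, so in this case $N\beta^2 = 1$, and Theorem \ref{th:main} yields \cite[Corollary 1]{puy}.

\begin{corollary}
In the setting of Theorem \ref{th:main}, let $\ma\Phi$ be universal and let $\ma\Psi$ be any fixed unitary matrix. If $m \geq C_\rho \, s \log^5(N)$, then, with probability at least $1 - 2N^{-\rho}$, the matrix $\ma A^{\rm c}_\Omega$ recovers every $s$-sparse vector.
\end{corollary}

\subsection{Related work}

Recovery statements like Theorem \ref{th:unitary} go back to Cand\`es and Tao \cite{candestao} and to Rudelson and Vershynin \cite{rv}. The version used in \cite{puy} is Rauhut's \cite{rauhut}. Its proof combines symmetrization, Dudley's inequality, a Maurey and a volumetric covering estimate, and a deviation inequality for suprema of empirical processes. A further theorem then converts the restricted isometry property into recovery. Dirksen \cite{dirksen} shortened this route by means of tail bounds for generic chaining. Of these ingredients we keep only Maurey's.

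The closest earlier argument is the elementary restricted isometry proof of Haviv and Regev \cite{hr}, which follows the approach of Bourgain \cite{bourgain}. They already threshold Maurey approximations and take a union bound, and Lemma \ref{lm:sets} is a one-scale form of their construction. Since they approximate $\norm{\ma A_\Omega \bm v}_2^2$ from both sides, they split the coordinates into disjoint bands, each defined by a tuple of approximations at several scales. They then control exceptional coordinates and reassemble the bands. Brugiapaglia, Dirksen, Jung and Rauhut \cite{bdjr} recast this method as generic chaining and deduce the null space property from the two-sided estimate. More recently, Burstein, Iosevich and Krause used entropic mirror descent to sharpen restricted isometry bounds \cite{bik1}, and to improve \cite{bik2} a norm comparison of the type (\ref{eq:kernel}) due to Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{gmpt}. The proof in \cite{bik2} also passes through a two-sided estimate, obtained from a multiscale encoding and symmetrization. In the proof of Theorem \ref{th:unitary}, by contrast, approximations at different scales are never combined, and the sample is only asked to meet a set.

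For one fixed signal, another route is that of Cand\`es and Plan \cite{cp}, which needs fewer logarithms. It builds an approximate dual certificate by Gross's golfing scheme, using scalar, vector and matrix Bernstein inequalities, and it does not recover all sparse vectors simultaneously.

Two further ideas used above are classical. The step from (\ref{eq:kernel}) to recovery can be found in Kashin and Temlyakov \cite{kt}. The union bound over large sets missed by a sample is the ``Occam's razor'' argument of learning theory \cite{behw}, and a union bound over thresholded random averages underlies the margin bound of Schapire, Freund, Bartlett and Lee \cite{sfbl}. What we add is the rank-by-rank use of these ideas on null vectors, which reduces uniform recovery to the sum (\ref{eq:kernel}). We claim no improvement on the best known numbers of measurements, and we do not prove the restricted isometry property.

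\section{Extension to noisy measurements and compressible signals}
\label{sec:noise}

A remark in \cite{puy} adds that spread spectrum recovery is stable. In this section we derive stability from Lemma \ref{lm:sets} as well, by counting how often the sample meets each set.

\subsection{Sensing model}

Let $\bm\alpha \in \Cbb^N$ be arbitrary, and let $\sigma_s(\bm\alpha)$ be its $\ell_1$ distance to the set of $s$-sparse vectors. We observe $\bm y$ with $\norm{\bm y - \ma A_\Omega \bm\alpha}_2 \leq \eta$ and solve
\begin{equation}
\label{eq:BPDN}
\min_{\bm z \in \Cbb^N} \norm{\bm z}_1
\quad \text{subject to} \quad
\norm{\bm y - \ma A_\Omega \bm z}_2 \leq \eta .
\end{equation}

\subsection{Stable recovery condition}

\begin{theorem}
\label{th:noise}
Let $\ma A$ be a fixed unitary matrix with coherence $\mu$, let $\epsilon \in (0, 1)$, and suppose that $m \geq 10^5 N \mu^2 s \, (L^3 + \log(1/\epsilon))$. With probability at least $1 - \epsilon$, for all $\bm\alpha$, $\bm y$ and $\eta$ as above, every solution $\bm\alpha^\star$ of (\ref{eq:BPDN}) satisfies
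\begin{equation}
\label{eq:stable}
\norm{\bm\alpha - \bm\alpha^\star}_2 \leq \frac{\sigma_s(\bm\alpha)}{\sqrt s} + 40 \sqrt{\frac{N}{m}} \, \eta .
\end{equation}
\end{theorem}

\begin{proof}
Put $q = \lceil 3L \rceil \leq 4L$, $\Theta = \{ \mu 2^{-k} : 1 \leq k \leq q \}$ and $u = \log(q/\epsilon)$. For a set $T$ of indices, let $h(T) = \#\{ i : l_i \in T \}$. Then
\[
\Ebb \, {\rm e}^{-h(T)} = \big( 1 - (1 - {\rm e}^{-1}) \abs T/N \big)^m \leq {\rm e}^{-m \abs T/(2N)} .
\]
By Markov's inequality, $m\abs T/(2N) > h(T) + x$ has probability at most ${\rm e}^{-x}$. Take $x = 9\mu^2 L^2/t^2 + u$ and a union bound over $t \in \Theta$ and $T \in {\cal F}_t$. In view of (\ref{eq:sandwich}), with probability at least $1 - \epsilon$, every $\bm f = \ma A \bm v$ with $\norm{\bm v}_1 = 1$ and every $t \in \Theta$ satisfy
\begin{equation}
\label{eq:counts}
\frac{m}{2N} \, \#\{ l : \abs{f_l} \geq 3t \} \leq \#\{ i : \abs{f_{l_i}} > t \} + \frac{9\mu^2 L^2}{t^2} + u .
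\end{equation}

For $0 \leq r \leq \mu$ we have
\[
\sum_{t \in \Theta, \ t < r} t^2 \leq \frac43 r^2
\qquad \text{and} \qquad
r^2 \leq 36 \sum_{t \in \Theta, \ 3t \leq r} t^2 + 9\mu^2 4^{-q}.
\]
The first bound is a geometric series. For the second, either $r < 3\mu 2^{-q}$, or the largest $t \in \Theta$ with $3t \leq r$ satisfies $6t > r$. Multiply (\ref{eq:counts}) by $t^2$, sum over $t \in \Theta$, and apply these two bounds to the moduli of the entries of $\bm f$. Since $\sum_{t \in \Theta} t^2 \leq \mu^2/3$, we get
\[
\norm{\bm v}_2^2 = \norm{\bm f}_2^2 \leq \frac{96N}{m} \norm{\ma A_\Omega \bm v}_2^2 + \frac{N\mu^2}{m} \big( 648 q L^2 + 24u \big) + 9N\mu^2 4^{-q}.
\]
The middle term is at most $1/(32s)$, because $648 q L^2 + 24u \leq 3000 (L^3 + \log(1/\epsilon))$. So is the last term, because $\mu \leq 1$ and $4^q \geq (4N)^4 \geq 288 N s$. By homogeneity,
\begin{equation}
\label{eq:robust}
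\norm{\bm v}_2 \leq 10 \sqrt{\frac{N}{m}} \, \norm{\ma A_\Omega \bm v}_2 + \frac{\norm{\bm v}_1}{4\sqrt s}
\quad \text{for all } \bm v \in \Cbb^N .
\end{equation}

The rest is the standard null space argument. Let $\bm v = \bm\alpha^\star - \bm\alpha$, and let $S$ index $s$ entries of $\bm\alpha$ of largest modulus. Both $\bm\alpha$ and $\bm\alpha^\star$ are feasible, so $\norm{\ma A_\Omega \bm v}_2 \leq 2\eta$ and $\norm{\bm\alpha + \bm v}_1 \leq \norm{\bm\alpha}_1$. By the triangle inequality, the latter gives $\norm{\bm v_{S^c}}_1 \leq \norm{\bm v_S}_1 + 2\sigma_s(\bm\alpha)$, and hence $\norm{\bm v}_1 \leq 2\sqrt s \norm{\bm v}_2 + 2\sigma_s(\bm\alpha)$. Inserting these bounds in (\ref{eq:robust}) and rearranging yields (\ref{eq:stable}).
\end{proof}

Conditioning on $\bm c$ as in the proof of Theorem \ref{th:main} shows that $\ma A^{\rm c}_\Omega$ satisfies (\ref{eq:stable}) with probability at least $1 - 2N^{-\rho}$ under condition (\ref{eq:main}), once $C_\rho$ is multiplied by an absolute constant.

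The factor $\sqrt{N/m}$, which is not displayed in \cite[Theorem 2]{puy}, is needed when the rows of $\ma A_\Omega$ have unit norm. Indeed, let $\ma A$ be the Fourier matrix, $\bm\alpha = (\sqrt{N/m}\,\eta, 0, \ldots, 0)$ and $\bm y = \ma A_\Omega \bm\alpha$. Then $\norm{\bm y}_2 = \eta$, so $\bm\alpha^\star = \bm 0$ and the error equals $\sqrt{N/m}\,\eta$.

\section{Conclusion}
\label{sec:conclusion}

The spread spectrum recovery theorem follows from two uses of Hoeffding's inequality and a counting argument. One use bounds the coherence of the modulated system, and the other shows that there are few approximate level sets. A random sample meets all the large ones, which leaves no null vector concentrated enough to defeat $\ell_1$-minimization. Counting the intersections, instead of only asking that they be non-empty, gives stability to noise and compressibility.

\begin{thebibliography}{99}

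\bibitem{puy} G. Puy, P. Vandergheynst, R. Gribonval and Y. Wiaux, Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques, \emph{EURASIP J. Adv. Signal Process.} 2012:6 (2012); arXiv:1110.5870.

\bibitem{rauhut} H. Rauhut, Compressive sensing and structured random matrices, in \emph{Theoretical Foundations and Numerical Methods for Sparse Recovery}, de Gruyter, 2010, 1--92.

\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, expos\'e 5, \'Ecole Polytechnique.

\bibitem{candestao} E. J. Cand\`es and T. Tao, Near-optimal signal recovery from random projections: universal encoding strategies?, \emph{IEEE Trans. Inform. Theory} 52 (2006), 5406--5425.

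\bibitem{rv} M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61 (2008), 1025--1045.

\bibitem{dirksen} S. Dirksen, Tail bounds via generic chaining, arXiv:1309.3522 (2013).

\bibitem{hr} I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, arXiv:1507.01768 (2015).

\bibitem{bourgain} J. Bourgain, An improved estimate in the restricted isometry problem, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, Springer, 2014, 65--70.

\bibitem{bdjr} S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs, arXiv:2005.06994 (2020).

\bibitem{bik1} W. Burstein, A. Iosevich and B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568 (2026).

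\bibitem{bik2} W. Burstein, A. Iosevich and B. Krause, A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems, arXiv:2610.39025 (2026).

\bibitem{gmpt} O. Gu\'edon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, \emph{Rev. Mat. Iberoam.} 24 (2008), 1075--1095.

\bibitem{cp} E. J. Cand\`es and Y. Plan, A probabilistic and RIPless theory of compressed sensing, \emph{IEEE Trans. Inform. Theory} 57 (2011), 7235--7254; arXiv:1011.3854.

\bibitem{kt} B. S. Kashin and V. N. Temlyakov, A remark on compressed sensing, \emph{Math. Notes} 82 (2007), 748--755.

\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Occam's razor, \emph{Inform. Process. Lett.} 24 (1987), 377--380.

\bibitem{sfbl} R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee, Boosting the margin: a new explanation for the effectiveness of voting methods, \emph{Ann. Statist.} 26 (1998), 1651--1686.

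\end{thebibliography}

\end{document}
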